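# Near Age-Optimal Updates of Synchronized Flows with Exponential Service Times: Matroids Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study age of information minimization for multiple flows whose transmissions are subject to compatibility or interference constraints. Packet generation and arrival times are arbitrary but synchronized across the flows, service times are exponential, and preemption is allowed. If the sets of links that can be active together form a matroid, a greedy online policy is shown to be within one mean service time of the minimum long-run average age, for every matroid and every number of flows. If they do not form a matroid, then for suitable placements of $N$ flows, every online policy is $\Omega(N)$ service times worse on some arrival sequence than the best policy for that sequence. The positive result extends to polymatroids. With a larger explicit slack and a small failure probability, it also extends to all symmetric, non-decreasing age penalties at each sufficiently late time.

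## I. Introduction

A monitor or controller can act only on the updates that have reached it. If $U(t)$ is the generation time of the freshest such update, the *age of information* $\Delta(t)=t-U(t)$ measures how far the receiver lags behind its source [1]. When many flows share a network, the scheduler must decide whose age to reduce next.

Sun, Uysal-Biyikoglu, and Kompella [2] found a simple answer for flows whose packets are generated, and arrive, at common times. With one exponential server, the Maximum Age First, Last Generated First Served (MAF-LGFS) policy minimizes every symmetric, non-decreasing penalty of the ages. With several non-preemptive servers and New-Better-than-Used (NBU) service times, a variant is within one mean service time of the minimum average age. That gap depends neither on the size of the system nor on the arrival sequence.

These results assume that every server can carry every flow. The assumption fails when a sensor reaches only some access points, or when some links cannot be active together. The sample-path proofs fail with it, because the sorted age vector no longer determines which flows can be served. We ask which service constraints still permit a gap independent of the number of flows and the arrivals, and we answer this for exponential service times. Throughout, generations and arrivals are synchronized, and preemption is allowed unless stated otherwise. Our contributions are the following:

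- If the feasible sets of links form a *matroid*, MAF-LGFS is within one mean service time of the minimum long-run average age (Theorem 1). For polymatroid rate constraints, the gap is at most the inverse of the smallest non-zero marginal rate. As a consequence, the non-preemptive policy of [2], run without idling, is within two mean service times of the slowest server on every flow–server compatibility graph (Corollary 1).

- Under the same constraints, at each sufficiently late time and for all symmetric, non-decreasing penalties, MAF-LGFS is stochastically no worse than any policy delayed by $D$, up to a probability $\epsilon$ (Theorem 2). Measured in service times, $D$ is the square root of the largest load, up to logarithmic factors.

- For *every* non-matroid family of feasible link sets, there are placements of $N$ flows on which no causal policy keeps a gap smaller than order $N$ for all arrival sequences (Theorem 3).

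The best worst-case gap of a link structure is therefore either at most one service time or linear in $N$. Structures of the first kind include access points with overlapping coverage, circuit-switched networks that connect destinations to gateways by disjoint paths, and idealized multi-antenna systems that serve any users with linearly independent channels.

## II. Related Work

The closest studies are [2] and its sequel [3]. The latter proves that preemptive MAF-LGFS is exactly optimal for identical exponential servers that can each carry any flow. This is the uniform matroid, for which [3] is stronger than our bounds. Section V shows that MAF-LGFS need not be exactly optimal for other matroids.

In slotted systems, constant-factor guarantees are known for asymmetric broadcast networks [4] and for general interference constraints [5], [6]. Such guarantees allow an additive loss proportional to the optimal age. Matching by maximum age is asymptotically optimal in a multi-channel ON/OFF model [7]. Deterministic perpetual scheduling under matroid constraints is studied in [8], with a worst-case rather than an average objective. On a known compatibility graph, one can also balance the load by assigning each flow permanently to a server [9]. A general matroid cannot be replaced by such dedicated servers without a large increase in load [10].

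We use several classical ideas. The greedy rate allocation is due to Edmonds [11], and our dichotomy is in the spirit of the greedy characterization of matroids [12]. The function in our lower bound underlies Fujishige's lexicographically optimal base [13]. Time since last service is used for scheduling in [14]. The order of the flows under MAF-LGFS evolves as a closed order-independent queue, whose product form is known [15], [16]. Lemma 1 expresses that product form in terms of elapsed times, and we claim no novelty for it. The main new tool is Lemma 4, which shows that the policy's own random state nearly certifies its optimality.

## III. System Model

### A. Notation and Definitions

Let $\mathcal N=\{1,\dots,N\}$. The $i$-th largest entry of a vector $\mathbf x$ is $x_{[i]}$, and $\mathbf 1$ is the all-ones vector. We write $B+n$ for $B\cup\{n\}$, $B-n$ for $B\setminus\{n\}$, and $x^+$ for $\max\{x,0\}$.

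**Definition 1.** *Matroid [17]:* A non-empty family $\mathcal F$ of subsets of a finite set, closed under taking subsets, is a *matroid* if, whenever $F,F'\in\mathcal F$ and $|F'|>|F|$, some $e\in F'\setminus F$ satisfies $F+e\in\mathcal F$. The *rank* of a set is the size of its largest subset in $\mathcal F$.

**Definition 2.** *Rate Function:* A *rate function with granularity $\mu>0$* is a non-decreasing submodular function $\rho:2^{\mathcal N}\to[0,\infty)$ such that $\rho(\emptyset)=0$, $\rho(\{n\})>0$ for all $n$, and every increment $\rho(B+n)-\rho(B)$ is either $0$ or at least $\mu$.

The *closure* of $B$ is $\operatorname{cl}(B)=\{n:\rho(B+n)=\rho(B)\}$. Submodularity gives $\rho(\operatorname{cl}(B))=\rho(B)$, and $\operatorname{cl}(B)\subseteq\operatorname{cl}(B')$ for $B\subseteq B'$. Also, $\operatorname{cl}(\emptyset)=\emptyset$.

### B. Queueing System Model

There are $N$ flows. As in [2], they are *synchronized*: the $i$-th packet of every flow is generated at time $S_i$ and reaches the queue at time $A_i\ge S_i\ge0$. The sequence $\mathcal I=\{S_i,A_i\}_{i\geq 1}$ is deterministic and has finitely many arrivals in bounded intervals. It is otherwise arbitrary, so packets may arrive out of order. Initially, the queue and every destination hold a packet with $S_0=A_0=0$.

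In the **link model**, each flow is attached to one of finitely many links. The set of active links must belong to a family $\mathcal F$ that contains all singletons and is closed under taking subsets. An active link sends a packet of one of its flows, with an exponential service time of mean $1/\mu$.

In the **polymatroid model**, the scheduler chooses rates $r_n(t)\ge0$ subject to

$$\sum_{n\in B}r_n(t)\le\rho(B),\qquad B\subseteq\mathcal N,\tag{1}$$

where $\rho$ is a rate function. The selected packet of flow $n$ is delivered with intensity $r_n(t)$, and deliveries are never simultaneous. Independent transmission errors with a common probability and immediate feedback only rescale $\rho$ and $\mu$. Three examples follow.

1. *Matroid links:* If $\mathcal F$ is a matroid, the link model satisfies (1) with $\rho(B)$ equal to $\mu$ times the rank of the links used by $B$.
2. *Compatibility graph:* Each server has rate $\mu$ and can carry only certain flows, and a flow uses at most one server at a time. Here $\rho(B)$ is $\mu$ times the size of a maximum matching of $B$ to the servers.
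3. *Compatibility graph with replication:* Server $j$ has rate $\mu_j$, and several servers may carry the same flow. Here $\rho(B)$ is the total rate of the servers compatible with some flow in $B$, and $\mu=\min_j\mu_j$.

Let $\Pi$ be the set of *causal* policies, whose decisions depend only on the history of the system and on independent randomization. They may preempt, idle, and resend packets.

### C. Age Metrics

Let $U_n(t)$ be the largest time stamp delivered to destination $n$ by time $t$. Set $\Delta_n(t)=t-U_n(t)$ and $\boldsymbol\Delta(t)=(\Delta_n(t))_{n\in\mathcal N}$. The long-run average age and its optimum are

$$\bar\Delta_\pi(\mathcal I)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\sum_{n}\Delta_{n,\pi}(t)\,dt,\qquad \bar\Delta^*(\mathcal I)=\inf_{\pi\in\Pi}\bar\Delta_\pi(\mathcal I).$$

As in [2], the infimum is taken separately for each $\mathcal I$, so the benchmark may be tailored to the arrival sequence. Let $\mathcal P_{\rm sym}$ be the class of measurable, symmetric, non-decreasing penalties $p:[0,\infty)^N\to\mathbb R$.

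The freshest time stamp available at the queue is $W(t)=\max\{S_i:A_i\le t\}$, with $W(t)=0$ for $-\infty\le t<0$. Every age is at least $t-W(t)$, whose average we denote by

$$\bar\delta=\limsup_{T\to\infty}\frac1T\int_0^T(t-W(t))\,dt.$$

## IV. Multi-flow Update Scheduling under Service Constraints

We first establish near optimality under polymatroid constraints, for the average age and then for general penalties. We then show that every non-matroid link structure forces a large gap.

### A. Polymatroid Constraints, Average Age

The policy of [2] extends to (1) by giving each flow all the rate that the older flows leave available.

**Definition 3.** *Preemptive MAF-LGFS policy:* Keep the flows in a list, initially in any order, and move a flow to the end whenever it completes a delivery. If $B_i$ is the set of the first $i$ flows, the $i$-th flow receives rate $\rho(B_i)-\rho(B_{i-1})$. A flow with positive rate always sends its packet stamped $W(t)$, repeating it if it has already been delivered.

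The list is always sorted by non-increasing age, and repeated packets affect only the breaking of ties. For a matroid, the policy scans the list and activates a flow's link whenever that link is still inactive and the active set stays feasible. We denote this policy by $P$.

Define

$$H(x)=\max_{B\subseteq\mathcal N}\{|B|-x\rho(B)\},\qquad L=\frac1N\int_0^\infty H(x)\,dx.\tag{2}$$

**Theorem 1.** *If (i) generations and arrivals are synchronized and (ii) service follows the exponential polymatroid model with granularity $\mu$, then for all $\mathcal I$*

$$\bar\delta+L\;\le\;\bar\Delta^*(\mathcal I)\;\le\;\bar\Delta_P(\mathcal I)\;\le\;\bar\delta+L+\frac1\mu.\tag{3}$$

*Proof idea.* In a window of length $x$, any policy leaves at least $|B|-x\rho(B)$ flows of $B$ without a delivery, in expectation. We evaluate this bound at the closure of the set of flows that $P$ has left without a delivery for time $x$. In steady state, the result falls short of the performance of $P$ by a term whose integral over $x$ is at most $N/\mu$. See Appendix A. ∎

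The gap in (3) does not grow with the number of flows, the rank, or the asymmetry of the constraints.

Theorem 1 also yields a guarantee for the non-preemptive Maximum Age of Served Information First (MASIF-LGFS) policy of [2]. On a compatibility graph, a server that becomes free takes the first compatible flow in the list, starts its freshest packet, and moves that flow to the end. If that packet has already been started, the server sends an older packet or a copy instead of idling. Each server begins with a dummy packet at time $0$.

**Corollary 1.** *On any compatibility graph with synchronized flows and exponential servers of rates $\mu_j\geq\mu$, the average age of this non-preemptive policy is at most $\bar\Delta^*(\mathcal I)+2/\mu$ for all $\mathcal I$. The benchmark may use preemption and replication.*

### B. Polymatroid Constraints, Symmetric Penalties

Let $M=\rho(\mathcal N)/\mu$, which is the rank in the matroid case. Let $\ell=\max_{B\ne\emptyset}|B|/\rho(B)$ be the largest load. For $\epsilon\in(0,1)$, set

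$$\theta=\ln\frac{4NM}{\epsilon},\qquad D=4\max\Big\{\sqrt{\ell\theta/\mu},\ \theta/\mu\Big\}.$$

**Theorem 2.** *Under the conditions of Theorem 1, there is a time $t_0\geq D$, depending only on $\rho$, $\mu$, and $\epsilon$, such that for all $\mathcal I$, $\pi\in\Pi$, $t\ge t_0$, $p\in\mathcal P_{\rm sym}$, and $z\in\mathbb R$*

$$\Pr\big[p(\boldsymbol\Delta_P(t))>z\big]\le\Pr\big[p(\boldsymbol\Delta_\pi(t-D)+D\mathbf 1)>z\big]+\epsilon.\tag{4}$$

*Proof idea.* The inequality behind Theorem 1 can be applied to each order statistic. It gives an upper tail bound for $P$ around the same point at which a Poisson bound limits every other policy. See Appendix B. ∎

The vector $\boldsymbol\Delta_\pi(t-D)+D\mathbf 1$ consists of the ages that $\pi$ would produce if each delivery reached its destination $D$ later. When $\mu\ell$ is large compared with $\theta$, this delay is a small fraction of $\ell$. Unlike the orderings in [2], (4) compares single times and not entire processes.

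### C. Non-Matroid Constraints

The next theorem shows that the matroid assumption is needed by every policy.

**Theorem 3.** *Consider the exponential link model with a family $\mathcal F$ that is not a matroid. There is a constant $\gamma>0$, depending only on $\mathcal F$, with the following property. For infinitely many $N$, one can attach $N$ flows to the links so that every $\pi\in\Pi$ has a synchronized sequence $\mathcal I$ with $\bar\Delta^*(\mathcal I)<\infty$ and*

$$\bar\Delta_\pi(\mathcal I)\ge\bar\Delta^*(\mathcal I)+\gamma N/\mu.\tag{5}$$

*Proof idea.* By loading some links heavily, we expose a link $b$ that conflicts with two mutually compatible links $a$ and $c$. After an isolated batch of arrivals, $a$ and $c$ should go first. If another batch follows soon, $b$ should go first. A causal policy must choose before it knows which case holds. See Appendix C. ∎

The order $N$ in (5) is exact. Serving one flow at a time in cyclic order is always feasible, and it has average age $\bar\delta+(N+1)/(2\mu)$ by (6) below.

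## V. A Numerical Example

Lemma 1 and (13) in Appendix A allow $P$ to be evaluated exactly. Give each list a probability proportional to $\prod_i1/\rho(B_i)$. Then

$$\bar\Delta_P(\mathcal I)=\bar\delta+\frac1N\,\mathbb E\sum_{i=1}^N\frac{i}{\rho(B_i)}.\tag{6}$$

Consider two unit-rate servers without replication. Five flows can use only the first server, and two flows can use either. Let $G$ be the number of prefixes $B_i$ of rank one. The values $G=1,\dots,5$ have weights $22,16,24,32,32$, and the sum in (6) equals $14+G(G+1)/4$. Its mean is $18+1/42$.

Reserving the second server for the two flexible flows, and the first for the other five, gives $3+15=18$. Hence $P$ is not optimal whenever $\bar\delta<\infty$. Disjoint copies of this system have the same difference per flow, so the gap of $P$ need not vanish as the system grows. We do not know its best universal constant.

## VI. Conclusion and Future Work

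For synchronized flows with exponential service times, a link structure admits a causal policy with a bounded additive gap, over all flow placements and arrival sequences, exactly when it is a matroid. In that case preemptive MAF-LGFS has a gap of at most one mean service time. Our positive results use memorylessness. Whether they extend to NBU service times, or to slotted channels with errors, remains open.

## Appendix A: Proofs of Theorem 1 and Corollary 1

The proof uses four lemmas. Let the *timer* $Y_{n,\pi}(t)$ be the time since the last delivery of flow $n$. For a comparison policy $\pi$, set it to $\infty$ before the first delivery. For $P$, start the timers from distinct non-negative values that decrease along the initial list. Then

$$\Delta_{n,\pi}(t)\ge t-W(t-Y_{n,\pi}(t)),\qquad \Delta_{n,P}(t)=t-W(t-Y_{n,P}(t)).\tag{7}$$

Under $P$, the timers form a Markov process that does not depend on $\mathcal I$. They grow at unit speed, and $y_n$ is reset to zero at rate

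$$r_n(\mathbf y)=\rho(\{m:y_m>y_n\}+n)-\rho(\{m:y_m>y_n\}).$$

Almost surely, no two timers are ever equal.

**Lemma 1.** *(Product Form, cf. [15], [16]) The timers of $P$ have a stationary law $\nu$ on $[0,\infty)^N$ with density*

$$f(\mathbf y)\propto e^{-V(\mathbf y)},\qquad V(\mathbf y)=\int_0^\infty\rho(\{n:y_n>x\})\,dx.$$

*Under $\nu$, a list has probability proportional to $\prod_i1/\rho(B_i)$. Given the list, the gaps $Y_{[i]}-Y_{[i+1]}$, with $Y_{[N+1]}=0$, are independent exponentials of rates $\rho(B_i)$.*

*Proof.* The function $V$ is Lipschitz, $V(\mathbf y)\ge\mu\max_ny_n$, and $\partial_nV=r_n$ almost everywhere. Let $\mathbf y^n$ be $\mathbf y$ with its $n$-th entry set to zero. For smooth $\psi$ that is bounded and has bounded gradient,

$$\int_0^\infty(\partial_n\psi-r_n\psi)e^{-V}dy_n=-\psi(\mathbf y^n)e^{-V(\mathbf y^n)}=-\int_0^\infty r_n\,\psi(\mathbf y^n)e^{-V}dy_n.$$

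Put $Q\psi(\mathbf y)=\sum_nr_n(\mathbf y)[\psi(\mathbf y^n)-\psi(\mathbf y)]$. Integrating over the other entries and summing over $n$ gives $\nu(\sum_n\partial_n\psi+Q\psi)=0$. Apply this to $\psi_s(\mathbf y)=\psi(\mathbf y+s\mathbf 1)$ and integrate over $s\in[0,t]$:

$$\nu(\psi)=\nu(\psi_t)+\int_0^t\nu(Q\psi_{t-s})\,ds.$$

This is an identity between finite signed measures, so it holds for all bounded measurable $\psi$.

Let $\nu_t$ be the law of the timers at time $t$ when they start from $\nu$. The process $s\mapsto\psi_{t-s}(\mathbf Y(s))$ changes only at deliveries, so

$$\nu_t(\psi)=\nu(\psi_t)+\int_0^t\nu_s(Q\psi_{t-s})\,ds.$$

Hence $\|\nu_t-\nu\|\le2\rho(\mathcal N)\int_0^t\|\nu_s-\nu\|\,ds$ in total variation norm, and Grönwall's inequality gives $\nu_t=\nu$. The remaining claims follow from $V(\mathbf y)=\sum_i\rho(B_i)(y_{[i]}-y_{[i+1]})$. ∎

The list process can be reducible, so convergence needs a separate argument.

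**Lemma 2.** *(Coupling) From any initial list, the timers of $P$ can be coupled with a stationary copy so that their sorted vectors agree after a random time $\tau$. The tail of $\tau$ decays exponentially, with constants depending only on $\rho$.*

*Proof.* Call a relabeling of the flows a *symmetry* if it preserves $\rho$. Symmetries commute with the list dynamics, so the list modulo symmetries is a finite Markov chain. We show that this chain is irreducible.

By Lemma 1, the list process has a stationary law with full support. Reachability between lists is therefore symmetric. The first flow always has positive rate, so a list can be rotated. Now let $m,n$ be the first two flows.

- If $\rho(\{m,n\})>\rho(\{m\})$, then delivering $n$, delivering $m$, and rotating exchanges $m$ and $n$.
- If $\rho(\{m,n\})>\rho(\{n\})$, the same exchange is possible because reachability is symmetric.
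- Otherwise $\rho(B+m)=\rho(B+m+n)=\rho(B+n)$ for all $B$, so exchanging $m$ and $n$ is a symmetry.

Rotations and exchanges of the first two positions generate all permutations, which proves irreducibility.

Run the two copies independently until their lists agree modulo a symmetry. This takes a time with an exponential tail. From then on, corresponding positions have equal rates, and we let them deliver together. The first position has rate at least $\mu$. After it has delivered $N$ more times, every timer has been reset since the meeting, and the sorted vectors agree. ∎

**Lemma 3.** *(Lower Bound) For all $\pi\in\Pi$ and $t,x\ge0$, we have $\sum_n\Pr[Y_{n,\pi}(t)>x]\ge H(x)$.*

*Proof.* By (1), the expected number of deliveries to $B$ during $[t-x,t]$ is at most $x\rho(B)$. So in expectation at least $|B|-x\rho(B)$ flows of $B$ have no delivery in this window. Maximize over $B$. ∎

Now let $\mathbf Y$ have law $\nu$, and define

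$$O_x=\{n:Y_n>x\},\qquad \varphi_i(x)=\mathbb E\big[\rho(O_x)\,1\{|O_x|\ge i\}\big].$$

**Lemma 4.** *(Closure Inequality) For $1\le i\le N$, the function $\varphi_i$ is non-increasing and continuously differentiable on $(0,\infty)$, and*

$$\varphi_i(x)\le\frac1x\,\mathbb E\big[(|\operatorname{cl}(O_x)|-|O_x|)\,1\{|O_x|\ge i\}\big]-\frac{\varphi_i'(x)}{\mu}.\tag{8}$$

*Moreover, $\int_0^\infty\varphi_1(x)\,dx=N$.*

*Proof.* Let $q_x(B)=\Pr[O_x=B]$. For $n\notin B$, let $g_x(B,n)$ be the integral of $f$ over the face

$$\{y_n=x,\quad y_m>x\text{ for }m\in B,\quad y_m\le x\text{ for }m\notin B+n\}.$$

It is continuous in $x$, because $f$ is continuous and decays exponentially. We establish three identities.

First, let $B\ne\emptyset$. On the region $\{O_x=B\}$, increasing all entries in $B$ by $s$ increases $V$ by $s\rho(B)$. Therefore

$$\Pr\big[O_x=B,\ \min_{n\in B}Y_n>x+s\big]=e^{-s\rho(B)}q_x(B).$$

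Differentiating at $s=0$ gives

$$\sum_{n\in B}g_x(B-n,n)=\rho(B)\,q_x(B).\tag{9}$$

Second, let $n\in\operatorname{cl}(B)\setminus B$. On $\{O_x=B\}$, each level set $\{m:y_m>u\}$ with $u\le x$ contains $B$, so its value under $\rho$ does not depend on whether it contains $n$. Thus $f$ is constant in $y_n\in[0,x]$ on this region, and

$$g_x(B,n)=q_x(B)/x.\tag{10}$$

Third, let $\Phi_i(B)=\rho(B)1\{|B|\ge i\}$. Building $O_x$ one flow at a time, from the largest timer down, gives

$$\Phi_i(O_x)=\sum_{n:Y_n>x}\big[\Phi_i(O_{Y_n}+n)-\Phi_i(O_{Y_n})\big].$$

Taking expectations and differentiating yields

$$-\varphi_i'(x)=\sum_B\sum_{n\notin B}g_x(B,n)\big[\Phi_i(B+n)-\Phi_i(B)\big].\tag{11}$$

All terms in (11) are non-negative and continuous in $x$.

Summing (9) over all sets of size at least $i$, we obtain

$$\varphi_i(x)=\sum_{|B|\ge i-1}\ \sum_{n\notin B}g_x(B,n).$$

By (10), the pairs with $|B|\ge i$ and $n\in\operatorname{cl}(B)$ contribute exactly the first term on the right of (8). Every other pair has either $|B|=i-1$, or $|B|\geq i$ and $n\notin\operatorname{cl}(B)$. In both cases $\Phi_i(B+n)-\Phi_i(B)\ge\mu$. By (11), these pairs contribute at most $-\varphi_i'(x)/\mu$. This proves (8).

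For $i=1$, the last display is the sum of the densities of $Y_1,\dots,Y_N$. Its integral is $N$. ∎

*Proof of Theorem 1.* Take $i=1$ in (8) and multiply by $x$. Since $\operatorname{cl}(\emptyset)=\emptyset$ and $\rho(\operatorname{cl}(O_x))=\rho(O_x)$,

$$\mathbb E|O_x|\le\mathbb E\big[|\operatorname{cl}(O_x)|-x\rho(\operatorname{cl}(O_x))\big]-\frac{x\varphi_1'(x)}\mu\le H(x)-\frac{x\varphi_1'(x)}\mu.$$

Because $\varphi_1(x)\to0$, Tonelli's theorem gives $-\int_0^\infty x\varphi_1'(x)\,dx=\int_0^\infty\varphi_1(x)\,dx=N$. Let $Y^\circ$ be a uniformly chosen entry of $\mathbf Y$. Integrating over $x$, we find

$$\mathbb E[Y^\circ]\le L+1/\mu.\tag{12}$$

It remains to pass from timers to ages. If $\bar\delta=\infty$, every term of (3) is infinite, so assume $\bar\delta<\infty$. Since $W$ is non-decreasing and $W(t)\le t$ for $t\geq0$,

$$\int_0^T(t-W(t))\,dt\ge\tfrac12(T-W(T))^2.$$

Hence $W(T)/T\to1$. For each $y\ge0$, the quantity

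$$\frac1T\int_0^T[W(t)-W(t-y)]\,dt=\frac1T\int_{T-y}^TW(t)\,dt$$

then lies in $[0,y]$ and tends to $y$. By dominated convergence, any non-negative integrable random variable $Y$ satisfies

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[t-W(t-Y)]\,dt=\bar\delta+\mathbb E[Y].$$

Ages at time $t$ lie in $[0,t]$. By (7) and Lemma 2, the expected average age of $P$ at time $t$ therefore differs from $\mathbb E[t-W(t-Y^\circ)]$ by at most $t\Pr[\tau>t]$, which tends to zero. Thus

$$\bar\Delta_P(\mathcal I)=\bar\delta+\mathbb E[Y^\circ].\tag{13}$$

The function $H/N$ is continuous and decreases from $1$ to $0$ on $[0,\ell]$. It is the tail of a random variable $Y^*$ with mean $L$. By Lemma 3, the timer of a uniformly chosen flow under any $\pi$ is stochastically at least $Y^*$. The map $y\mapsto t-W(t-y)$ is non-decreasing, so (7) gives

$$\frac1N\sum_n\mathbb E[\Delta_{n,\pi}(t)]\ge\mathbb E[t-W(t-Y^*)].$$

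Hence $\bar\Delta_\pi(\mathcal I)\ge\bar\delta+L$. Together with (12) and (13), this proves (3). ∎

*Proof of Corollary 1.* Let $\rho$ be the rate function of Example 3. The servers never idle, so they become free at the points of independent Poisson processes. The $i$-th flow in the list is moved by the servers that are compatible with it and with no earlier flow. Their total rate is $\rho(B_i)-\rho(B_{i-1})$.

Let $\Xi_n(t)$ be the age of served information [2], that is, $t$ minus the largest time stamp of flow $n$ that has started service. The process $\boldsymbol\Xi$ then has the law of $\boldsymbol\Delta_P$.

Assign to each transmission the amount by which its start raises this largest time stamp. The difference $\Delta_n(t)-\Xi_n(t)$ is at most the total amount assigned to the transmissions of flow $n$ in progress at time $t$. Each amount is fixed before the service time is drawn, and that service time has mean at most $1/\mu$. The amounts assigned during $[0,T]$ sum to at most $T$. Therefore $\mathbb E\int_0^T(\Delta_n-\Xi_n)\,dt\le T/\mu$, and Theorem 1 completes the proof. ∎

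## Appendix B: Proof of Theorem 2

Define

$$\ell_i=\max_{B\ne\emptyset}\frac{|B|-i+1}{\rho(B)}\in(0,\ell],\qquad K(a,x)=a\ln\frac ax-a+x.$$

The bound $\ln(a/x)\ge2(1-\sqrt{x/a})$ gives $K(a,x)\ge(\sqrt a-\sqrt x)^2$.

**Lemma 5.** *(Tail Bounds) Let $\mathbf Y$ have law $\nu$. For all $i$, $\pi\in\Pi$, and $t\geq0$,*

$$\Pr[Y_{[i]}>x]\le Me^{-\mu(\sqrt x-\sqrt{\ell_i})^2},\qquad x\ge\ell_i,$$

$$\Pr[Y_{[i],\pi}(t)\le x]\le e^{-\mu(\sqrt{\ell_i}-\sqrt x)^2},\qquad 0<x\le\ell_i.$$

*Proof.* If $|O_x|\ge i$, then

$$|\operatorname{cl}(O_x)|-|O_x|\le\ell_i\,\rho(\operatorname{cl}(O_x))=\ell_i\,\rho(O_x).$$

So (8) implies $\varphi_i'(x)\le-\mu(1-\ell_i/x)\varphi_i(x)$. Integrating from $\ell_i$ gives $\varphi_i(x)\le\rho(\mathcal N)e^{-\mu K(\ell_i,x)}$. The first bound follows from $\Pr[Y_{[i]}>x]=\Pr[|O_x|\ge i]\le\varphi_i(x)/\mu$.

For the second bound, let $B$ attain $\ell_i$, and let $Z$ count the deliveries to $B$ during $[t-x,t]$. If $Y_{[i],\pi}(t)\le x$, then $Z\ge|B|-i+1=\ell_i\rho(B)$. These deliveries have intensity at most $\rho(B)$, so $\mathbb E[e^{sZ}]\le\exp\{x\rho(B)(e^s-1)\}$ for $s\ge0$. Markov's inequality with $e^s=\ell_i/x$ bounds the probability by $e^{-\rho(B)K(\ell_i,x)}$. Finally, $\rho(B)\ge\mu$. ∎

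*Proof of Theorem 2.* Put $\eta=\sqrt{\theta/\mu}$ and

$$\overline x_i=(\sqrt{\ell_i}+\eta)^2,\qquad \underline x_i=\big((\sqrt{\ell_i}-\eta)^+\big)^2.$$

Then $\overline x_i-\underline x_i\le4\eta\max\{\sqrt\ell,\eta\}=D$. Using Lemma 2, choose $t_0\ge D$ with $\Pr[\tau>t_0]\le\epsilon/2$. For $t\geq t_0$, define the deterministic vector $\mathbf v$ by $v_i=t-W(t-\overline x_i)$.

By (7), Lemmas 2 and 5, and a union bound,

$$\Delta_{[i],P}(t)\le v_i\quad\text{for all }i,$$

except with probability at most $NMe^{-\theta}+\epsilon/2\le\epsilon$. Likewise, $Y_{[i],\pi}(t-D)\ge\underline x_i$ for all $i$, except with probability at most $Ne^{-\theta}\le\epsilon$. In that case (7) gives

$$\Delta_{[i],\pi}(t-D)+D\ge t-W(t-D-\underline x_i)\ge v_i\quad\text{for all }i.$$

Recall that $p$ is symmetric and non-decreasing. If $p(\mathbf v)\le z$, the left side of (4) is at most $\epsilon$. If $p(\mathbf v)>z$, the right side is at least $1$. In both cases (4) holds. ∎

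## Appendix C: Proof of Theorem 3

Rescale time so that $\mu=1$. The first part of the next lemma is the standard local form of the exchange axiom [17, Ch. 39].

**Lemma 6.** *(Obstruction) If $\mathcal F$ is not a matroid, there are a set $C$ of links and distinct links $a,b,c\notin C$ such that*

$$C+b,\ \ C+a+c\in\mathcal F,\qquad C+a+b,\ \ C+b+c\notin\mathcal F.$$

*Let $u_l$ be the probability that link $l$ belongs to a random feasible subset of $C+a+b+c$. If non-negative weights satisfy $w_l\ge w_a+w_b+w_c$ for all $l\in C$, then*

$$\sum_lu_lw_l\le\sum_{l\in C}w_l+(1-u_b)(w_a+w_c)+u_bw_b.\tag{14}$$

*Proof.* Among the pairs $F,F'$ that violate Definition 1, choose one with $|F\setminus F'|$ smallest. This difference is non-empty, since $\mathcal F$ is closed under taking subsets. Pick $b\in F\setminus F'$ and let $C=F-b$. By minimality, $C$ can be augmented twice from $F'$. This gives $C+a+c\in\mathcal F$ with $a,c\in F'\setminus F$. By the choice of the pair, neither $F+a$ nor $F+c$ is feasible.

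A feasible set that misses a link of $C$ has weight at most $\sum_{l\in C}w_l$. A feasible set that contains $C+b$ contains neither $a$ nor $c$. So (14) holds for each feasible set, and hence in expectation. ∎

*Proof of Theorem 3.* For a large integer $k$, attach $km_l$ flows to link $l$, where

$$m_a=m_c=1,\qquad m_b=2,\qquad m_l=7\ \ (l\in C).$$

The other links carry no flows. Thus $N=(4+7|C|)k$.

*Step 1: Arrivals.* Period $j\ge1$ starts at $t_j=40kj$ and has two batches. The first is generated at $t_j-20k$ and arrives at $t_j$. The second is generated at $t_j$ and arrives either *early*, at $t_j+k$, or *late*, at $t_j+20k$. The batches arrive in order, and consecutive time stamps differ by $20k$. Hence

$$\sum_n\Delta_n(t)=N(t-W(t))+20k\sum_{i\geq1:\,A_i\le t}\big|\{n:U_n(t)<S_i\}\big|.\tag{15}$$

Define the cost of batch $i$ as

$$J=\frac1{k^2}\,\mathbb E\int_{A_i}^\infty\big|\{n:U_n(t)<S_i\}\big|\,dt.$$

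Let $J_1,J_2$ be the costs of the two batches of a period, and put $c_0=49|C|/2$.

*Step 2: Lower bounds for $\pi$.* Measure time from $t_j$ in units of $k$. Let $u_l(t)$ be the probability that $\pi$ has link $l$ active, and set $\beta=\int_0^1u_b(t)\,dt$. By causality, $\beta$ is the same whether this period's second batch is early or late.

Consider a batch arriving at time $s$. At time $s+x$, the expected number of flows on link $l$ that hold neither it nor a fresher packet is at least $k(m_l-\int_0^xu_l(s+t)\,dt)$. Integrating up to any horizons $h_l\ge0$ gives

$$J\ge\sum_lm_lh_l-\int_0^\infty\sum_lu_l(s+t)(h_l-t)^+\,dt.\tag{16}$$

We always take $h_l=7$ for $l\in C$. After (14) is applied, these links contribute $c_0$ per batch.

First take $(h_a,h_b,h_c)=(2,3,2)$. The weights $(h_l-t)^+$ satisfy the condition of Lemma 6. On $[0,1]$, the weight $4-2t$ of $\{a,c\}$ exceeds the weight $3-t$ of $b$ by $1-t$. Afterwards, $b$ has at least the weight of $\{a,c\}$. Therefore

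$$\begin{aligned}J&\ge c_0+10-\int_0^1(4-2t)\,dt-\int_1^3(3-t)\,dt+\int_0^1u_b(s+t)(1-t)\,dt\\&=c_0+5+\int_0^1u_b(s+t)(1-t)\,dt.\end{aligned}$$

For $s=0$, the last integral is at least $\beta^2/2$ because $0\le u_b\le1$. Hence, in a late period,

$$J_1+J_2\ge2c_0+10+\beta^2/2.\tag{17}$$

In an early period, use the horizons $(1,4,1)$ for the first batch and $(3,3,3)$ for the second, and add the two bounds (16). The constant terms for $a,b,c$ sum to $22$. The combined weights are:

| Time | $w_a=w_c$ | $w_b$ | $w_l$, $l\in C$ |
|---|---|---|---|
| $0\le t<1$ | $1-t$ | $4-t$ | $7-t$ |
| $t\ge1$ | $(4-t)^+$ | $2(4-t)^+$ | $(7-t)^++(8-t)^+$ |

They satisfy the condition of Lemma 6, so

$$\begin{aligned}J_1+J_2&\ge2c_0+22-\int_0^1\big[2(1-t)+u_b(t)(2+t)\big]\,dt-\int_1^42(4-t)\,dt\\&\ge2c_0+12-3\beta.\end{aligned}\tag{18}$$

Both (17) and (18) count only cost incurred within the period.

*Step 3: A benchmark.* For a given $\mathcal I$, let $\pi'$ follow a fixed timetable, so that $\pi'\in\Pi$. The links of $C$ are always active. Each link serves its flows cyclically and sends their freshest packets. The other links are scheduled as follows.

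- In a late period, after each batch, activate $\{a,c\}$ for one unit and then $b$ for two units.
- In an early period, activate $b$ on $[0,1]$, $\{a,c\}$ on $[1,2]$, and $b$ on $[2,4]$.
- Split the remaining time of each half-period equally between $\{a,c\}$ and $b$.

Suppose that link $l$ has been active for unscaled time $v$ since a batch arrived. The number of its flows still waiting is $(km_l-Z)^+$, where $Z$ is Poisson with mean $v$. Its expectation is at most $(km_l-v)^++\sqrt{km_l}$. This follows from $\mathbb E|Z-v|\le\sqrt v$ when $v\le km_l$, and from monotonicity in $v$ otherwise.

After $d\ge1$ complete half-periods, we have $v\ge2dkm_l$, and so

$$\Pr[Z\le km_l]\le e^{km_l}\,\mathbb E[e^{-Z}]\le e^{-dk/4}.$$

Use the first estimate for $40k$ unscaled time after the arrival and the second thereafter. They show that replacing $Z$ by its mean understates a batch cost by at most $O(k^{-1/2})$, uniformly in $\mathcal I$.

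With this replacement, the first batch of an early period costs $c_0+6$, and every other batch costs $c_0+5$. Under $\pi'$, therefore,

$$J_1+J_2\le\begin{cases}2c_0+10+O(k^{-1/2}),&\text{late},\\2c_0+11+O(k^{-1/2}),&\text{early}.\end{cases}\tag{19}$$

*Step 4: Choice of $\mathcal I$.* Construct $\mathcal I$ one period at a time. The number $\beta$ is determined by $\pi$ and the earlier periods. Make the period late if $\beta\ge1/4$, and early otherwise. By (17)–(19), the cost of $\pi$ exceeds that of $\pi'$ in every period by at least $1/32-O(k^{-1/2})$. This is at least $1/64$ for large $k$.

Periods have length $40k$, so (15) shows that $\bar\Delta_{\pi'}(\mathcal I)$ is finite and

$$\bar\Delta_\pi(\mathcal I)-\bar\Delta_{\pi'}(\mathcal I)\ge\frac{20k\cdot k^2}{40k\cdot N}\cdot\frac1{64}=\frac{N}{128(4+7|C|)^2}.$$

Since $\bar\Delta^*(\mathcal I)\le\bar\Delta_{\pi'}(\mathcal I)$, this proves (5). ∎
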